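# How many integer variables does a wildlife corridor need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wildlife corridors; Connected subgraph problem; Mixed integer programming; Extended formulations; Easy-hard-easy pattern

## Abstract

The usual mixed integer model for wildlife corridor design has one binary variable per parcel, whatever the budget. We ask how many integer variables are necessary if the model may depend on the map, the costs and the budget, but must be exact for all non-negative utilities. We answer this up to constant factors for every square lattice with $n$ parcels, costs in $\{1,\dots,10\}$ and at most three reserves. Let $s$ be the distance from the budget to the nearer of two values: the cost of the cheapest corridor and the cost of the whole map. Allow $M\ge n^a$ constraints, where $a$ is an absolute constant. If $s\le(\log M)^2/a$, no integer variable is needed. If $s\ge a(\log M)^2$, the number needed is $\Theta(s/\log M)$. Binary variables attain this bound, and unbounded integer variables cannot improve on it. Every such map therefore has an easy-hard-easy profile in this measure, with no complexity assumption.

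## 1. Introduction and overview

A planner who wants to link several reserves must buy a connected set of land parcels with limited funds. Conrad, Gomes, van Hoeve, Sabharwal and Suter [8] cast this task as the *connected subgraph problem* and solved it with a network flow model that has one binary variable per parcel. On lattices with costs drawn from $\{1,\dots,10\}$, they found that the solution time first rises and then falls as the budget grows. They also found that finer parcels make the model much harder to solve.

Both observations concern one model and one solver. Other models are possible, and Dilkina and Gomes [10] compare several. This suggests a question about the problem itself: *for a given map and budget, how few integer variables can an exact model have?* We require one model to serve all utility vectors, as when a planner compares habitat scores for several species. Without such a requirement, a model could simply record the answer.

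Lower bounds of this type began with Hildebrand, Weismantel and Zenklusen [15], who studied matchings. Cevallos, Weltge and Zenklusen [7] gave a general method. They convert a model with $M$ constraints and $k$ integer variables into a $\delta$-approximate linear program of size $M(1+k/\delta)^{O(k)}$, and then invoke lower bounds for linear programs. Schade, Sinha and Weltge [20] used this method to show that polynomial-size models for the stable set problem need $\Omega(n/\log^2 n)$ integer variables on certain graphs built from expanders.

This method never proves more than the logarithm of the size of the best linear program. On our lattices that logarithm is $O(\sqrt n)$, by Corollary 2 below, whereas the true number of integer variables reaches order $n/\log n$ for models of a large enough polynomial size.

In this article we determine that number, up to constant factors, as a function of both the budget and the model size. The result holds for each lattice instance separately. To our knowledge, neither bound was known for the corridor problem.

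The upper bound spends binary variables only where a corridor has a complicated boundary. The lower bound rests on a *direct sum theorem*: a model for $r$ independent copies of a problem yields an approximate linear program for one copy, at a price exponential only in $k/r$. For $r=1$, this also removes the dependence on $k$ from the base of the exponential in [7], in the setting of exact models of 0/1 polytopes and coordinatewise error.

The direct sum theorem is applied to a polytope that is exponentially hard to approximate. Strong bounds of that kind were obtained recently by Kothari and Lin [16] and in [13]. We take the idea of using bounded independence from [13] and claim no novelty for this ingredient (Lemma 7). We prove the version that we need in full.

Section 2 states the problem and the main theorem. Section 3 constructs the model, and Section 4 shows that it is optimal. Section 5 concludes. The proofs of the lemmas are in the appendices.

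## 2. Problem description: formulations of the corridor problem

### 2.1. Lattice instances and formulations

Logarithms are to base 2. The parcels form the lattice $V=\{1,\dots,N\}^2$, where $n=N^2\ge4$, and two parcels are adjacent when they share a side.

**Definition 1** (*Lattice instance*). An instance consists of costs $c:V\to\{1,\dots,10\}$, a set $T\subseteq V$ of at most three terminals, and an integer budget $C$. A *corridor* is a connected set $H\supseteq T$. The empty set counts as a corridor if $T=\emptyset$. A corridor is *affordable* if $c(H)\le C$. Let $C_{\min}$ be the least cost of a corridor and let $C_{\max}=c(V)$. We assume $C_{\min}\le C\le C_{\max}$ and define the *margin*
$$s=\min\{C-C_{\min},\;C_{\max}-C\}.$$

For $u\in\mathbb R^V_{\ge0}$, let $\mathrm{OPT}(u)$ be the largest utility $u(H)$ of an affordable corridor.

**Definition 2** (*Formulation*). A *system* of size $M$ with $k$ integer variables is a set of $M$ linear inequalities, with real coefficients, in any number of real variables and in $z\in\mathbb Z^k$. It is a *formulation* of the instance if its variables include $x\in\mathbb R^V$ and, for every $u\in\mathbb R^V_{\ge0}$, the maximum of $u\cdot x$ over its solutions exists and equals $\mathrm{OPT}(u)$.

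The flow model of [8] has size $O(n)$ and $k=n$.

### 2.2. The number of integer variables

**Theorem 1** (*Size versus integrality*). *There is an absolute constant $a$ such that the following holds for every lattice instance.*

1. *For every $M\ge n^a$ there is a formulation of size at most $M$ with at most $as/\log M$ integer variables, all binary. It has no integer variables if $s\le(\log M)^2/a$. It can be constructed in time $M^{O(1)}$.*
2. *If $M\ge2$ and $s\ge a(\log M)^2$, then every formulation of size at most $M$ has at least $s/(a\log M)$ integer variables.*

Since $C_{\min}=O(\sqrt n)$ and $n\le C_{\max}\le10n$, the largest margin is $\Theta(n)$. Taking $M$ to be a power of $n$ gives the following.

**Corollary 1** (*Easy-hard-easy*). *Fix $b\ge a$ and allow $n^b$ constraints. The least number of integer variables is zero for $s\le(b\log n)^2/a$ and is $\Theta(s/\log n)$ for $s\ge a(b\log n)^2$. For large $n$, its maximum over all budgets is $\Theta(n/\log n)$.*

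Taking $k=0$ gives the following.

**Corollary 2** (*Linear programs*). *The smallest formulation without integer variables has size between $2^{\Omega(\sqrt s)}$ and $n^{O(1)}2^{O(\sqrt s)}$. In particular, a family of lattice instances has polynomial-size linear programs if and only if $s=O(\log^2 n)$.*

## 3. Solving the problem with few binary variables

The model works in two phases. In Phase I, the binary variables spell out a short piece of advice. In Phase II, the continuous variables run a dynamic program that uses the advice.

### 3.1. From dynamic programs to mixed integer programs

We describe dynamic programs as *grammars*. A grammar has an ordered list of symbols, the last of which is the start symbol. Each rule replaces a symbol by nothing, by one parcel, or by a bounded number of earlier symbols. A derivation produces a multiset of parcels. When we say that it produces a set, we mean that no parcel is repeated.

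**Lemma 1** (*Advice*). *Suppose an algorithm maps each $\alpha\in\{0,1\}^k$, in time at most $\tau\ge n+k$, to a grammar that derives only corridors. Suppose that for every $u\ge0$, some $\alpha$ gives a grammar that derives an optimal affordable corridor. Then a formulation with $k$ binary variables can be constructed in time and size $\tau^{O(1)}$.*

This combines the linear description of dynamic programs in [18] with the standard encoding of Boolean circuits by inequalities (cf. [22]).

### 3.2. Dictionaries of boundaries

Fix an integer $t\ge8\log(32N)$. Our advice is a *dictionary*, which is a list of boundary patterns of squares. A dictionary *covers* a set $B\subseteq V$ if, for some quadtree, it lists all the complicated patterns that $B$ leaves on the cells. Appendix A gives the exact definition. Enlarging a dictionary preserves covering.

**Lemma 2** (*Short dictionaries*). *There is an absolute constant $K$ with the following properties.*

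1. *Given a dictionary of $O(n)$ bits and sets $Z,U\subseteq V$, one can build in time $2^{O(t)}$ a grammar with start symbol $\langle Z,U\rangle$. It derives only sets $S$ such that $U\cap Z\subseteq S\subseteq Z$ and $S\cup U$ is non-empty and connected. It derives every such $S$ for which the dictionary covers $S\cup U$.*
2. *Let $B\subseteq V$ and $D=\min\{|B|,|V\setminus B|\}$. Then $B$ is covered by a dictionary of at most $KD/t$ bits. If $D\le t^2/K$, it is covered by the empty dictionary.*

The proof uses randomly shifted quadtrees [1] and the fact that planar connection patterns do not cross [12].

A corridor whose cost is close to $C_{\min}$ may contain far more than $s$ parcels, so Lemma 2 alone is not enough. However, most of those parcels are cut vertices. The next lemma exploits this by extending the excess argument for paths in [5].

**Lemma 3** (*Corridors of nearly minimum cost*). *Suppose $T\neq\emptyset$ and $s=C-C_{\min}$. Given a dictionary, one can assemble from $n^{O(1)}$ symbols $\langle Z,U\rangle$, in polynomial additional time, a grammar that derives only corridors. Every affordable corridor $H$ is a union of connected sets $B_j$, independent of the dictionary, such that*
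$$\sum_j\max\{|B_j|-3,\,0\}\le13s+1,$$
*and the grammar derives $H$ whenever the dictionary covers every $B_j$.*

**Proof of Theorem 1, part 1.** We may assume that $t$ exceeds a large constant. If $T=\emptyset$, we always add a rule deriving the empty corridor. There are three cases.

* Suppose $s=C_{\max}-C$. Use the grammar $\langle V,T\rangle$. Since $u\ge0$, some optimal corridor $H$ is maximal among affordable corridors. Then $H=V$ or $c(H)>C-10$, so $|V\setminus H|\le s+9$.
* Suppose $s=C-C_{\min}$ and $T=\emptyset$. Use the same grammar. Every affordable corridor has $|H|\le s$.
* Otherwise use Lemma 3. The sets $B_j$ with at most $t^2/K$ parcels need no dictionary. The others have $O(s+1)$ parcels in total.

In each case Lemma 2 gives a sufficient dictionary of $O((s+1)/t)$ bits, and the empty dictionary suffices if $s$ is below a small constant times $t^2$. Let the advice encode the dictionary. Lemma 1 gives a formulation of size at most $2^{K_0t}$, for an absolute constant $K_0$. Take $t=\lfloor(\log M)/K_0\rfloor$, which is admissible when $M\ge n^a$ and $a$ is large. □

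## 4. Why fewer integer variables cannot suffice

A system *represents* a finite set $X$ if some affine map sends its solutions onto a set that contains $X$ and lies in $\operatorname{conv}X$. If an inequality is valid on $X$, imposing it as an equation gives a system that represents the points of $X$ where it is tight. We write $\operatorname{xc}(P)$ for the least number of inequalities describing a polyhedron that has the polytope $P$ as an affine image.

### 4.1. Independent subproblems inside a map

Let $\mathcal B_\lambda$ be the set of incidence vectors of those subsets of a $\lambda\times\lambda$ box in which every component reaches the border of the box. The first step removes the costs and the budget from the picture.

**Lemma 4** (*Free boxes*). *There is an absolute constant $K_1$ with the following property. If $\lambda\ge23$ is odd and $s\ge K_1\lambda^2$, then a formulation of size $M$ gives a system of size $M+2$, with the same integer variables, that represents $\mathcal B_\lambda^{\,r}$ for some $r\ge s/(K_1\lambda^2)$.*

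For a matrix $G\in\mathbb F_2^{t\times m}$ with $m\ge t$, let $X_G\subseteq\{\pm1\}^m$ consist of the vectors $\big((-1)^{(yG)_j}\big)_{j\le m}$ with $y\in\mathbb F_2^t$.

**Lemma 5** (*A code in a box*). *For every such $G$ there is an odd $\lambda=O(m)$, with $\lambda\ge23$, such that a system representing $\mathcal B_\lambda^{\,r}$ represents $X_G^{\,r}$ after four inequalities are added.*

### 4.2. A direct sum theorem

**Lemma 6** (*Direct sum*). *Let $\emptyset\neq X\subseteq\{\pm1\}^m$ and let $q\ge2$ be an integer. If a system of size $M$ with $k$ integer variables represents $X^r$, then there is a polytope $P$ with*
$$\operatorname{conv}X\subseteq P\subseteq\operatorname{conv}X+\tfrac2q[-1,1]^m,\qquad \operatorname{xc}(P)\le4m(M+1)(16q^2)^{k/r}.$$

**Lemma 7** (*A hard code*; cf. [13]). *There are an integer $\Lambda$ and constants $\gamma,\varepsilon>0$ with the following property. For all large $t$ there is $G\in\mathbb F_2^{t\times m}$, with $m=\Lambda t$, such that every polytope $P$ with*
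$$\operatorname{conv}X_G\subseteq P\subseteq\operatorname{conv}X_G+\gamma[-1,1]^m$$
*has $\operatorname{xc}(P)\ge2^{\varepsilon t}$.*

**Proof of Theorem 1, part 2.** Let $t=\lceil a_1\log M\rceil$ for a large constant $a_1$. Take $G$ from Lemma 7 and $\lambda=O(t)$ from Lemma 5. If $a$ is large, Lemmas 4 and 5 turn a formulation with $k$ integer variables into a system of size at most $M+6$ that represents $X_G^{\,r}$, where $r=\Omega(s/t^2)$.

Apply Lemma 6 with the constant $q=\max\{2,\lceil2/\gamma\rceil\}$. By Lemma 7,
$$2^{\varepsilon t}\le4m(M+7)(16q^2)^{k/r}.$$
For large $a_1$ we have $4m(M+7)\le2^{\varepsilon t/2}$. Hence $k=\Omega(rt)=\Omega(s/\log M)$. □

## 5. Conclusion

On lattices with costs in $\{1,\dots,10\}$ and at most three reserves, the margin of the budget determines the number of integer variables that an exact model needs, up to constant factors. The arrangement of the costs and the positions of the reserves matter only through the margin. Additional constraints can replace integer variables, but slowly: squaring their number changes the bound $s/\log M$ only by a factor of two.

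The theorem concerns models that are valid for all non-negative utilities. It does not predict the running time of a solver on random utilities, or the position of the peak observed in [8]. It does not cover parcels of zero cost, which occur in the grizzly bear data. Our constants are also far too large for practical use. A natural next step is a practical model that concentrates its binary variables on complicated boundaries.

## Appendix A. Proof details for the upper bound

**Proof of Lemma 1.** Introduce helper symbols so that every rule has the form $p\to\emptyset$, $p\to v$ or $p\to p'p''$. Split each symbol into copies indexed by the cost, from $0$ to $C$, of what it derives. Add a start symbol that chooses among the copies of the old one. The grammar now derives exactly the affordable corridors that it derived before. Pad it to a fixed number $g=\tau^{O(1)}$ of symbols.

For each potential rule $R$, let $\beta_R(\alpha)\in\{0,1\}$ indicate whether $R$ is present. A NAND circuit of size $\tau^{O(1)}$ computes all these bits. Encode a gate with inputs $w_1,w_2$ and output $w$ by
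$$1-w_1\le w,\qquad 1-w_2\le w,\qquad w\le2-w_1-w_2,\qquad w\le1.$$
When $\alpha$ is binary, these inequalities force the correct values, so the gate variables can be continuous.

Add variables $y_R$ with $0\le y_R\le2^g\beta_R$. Let $\mu_p(R)$ count the occurrences of $p$ on the right side of $R$, and impose
$$\sum_{R\text{ rewrites }p}y_R=[p=g]+\sum_R\mu_p(R)\,y_R,\qquad x_v=\sum_p y_{p\to v}.$$
Counting the uses of each rule in a derivation gives a solution whose $x$ is the derived corridor.

Conversely, take any solution. By induction on $p$, every symbol that carries positive flow derives something. Let $\operatorname{val}(p)$ be the largest utility it derives. For each rule with $y_R>0$, the value of its left side is at least the total value of its right side, where a parcel $v$ has value $u(v)$. Multiply these inequalities by $y_R$ and add. The flow equations give $u\cdot x\le\operatorname{val}(g)\le\mathrm{OPT}(u)$. □

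**Proof of Lemma 2.** Let $L_0<4N$ be the least power of two that is at least $2N$. For $0\le a_1,a_2<L_0/2$, the square $[1-a_1,L_0-a_1]\times[1-a_2,L_0-a_2]$ contains $V$. Repeatedly dividing it into quadrants gives a *quadtree*. Let $\partial Q$ be the outermost ring of lattice points of a cell $Q$.

The *pattern* of $B$ in $Q$ records three things:

* the set $B\cap\partial Q$;
* its partition by the components of $B\cap Q$;
* the number of components of $B\cap Q$ that miss $\partial Q$, capped at two.

The patterns in the four quadrants determine the pattern in $Q$, in polynomial time.

Suppose $Q$ has side $L$ and $B\cap\partial Q$ consists of $j\le2L$ arcs. The *weight* of the pattern is $\omega=j\log(8L/j)$, or $0$ if $j=0$. The cell and pattern have a self-delimiting code of $O(\omega+\log n)$ bits. Indeed, the lengths of the arcs and gaps sum to at most $4L$, so by concavity of the logarithm they can be written in $O(\omega)$ bits. The partition of the arcs is non-crossing by planarity, so it takes $O(j)$ bits. The remaining data take $O(\log n)$ bits.

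Call a pattern *heavy* if $\omega>t$. A *dictionary* is a concatenation of codes, and any malformed remainder is ignored. It *covers* $B$ if, for some quadtree, it contains every heavy pattern of $B$.

*Part 1.* For every quadtree and cell, create a symbol for each pattern that is not heavy or is in the dictionary. There are $2^{O(t)}$ symbols. Add a rule for each choice of four quadrant patterns that produces the given pattern.

At a single point, the rules are as follows. A point of $U$ must be present, a point of $Z\setminus U$ may be present, and any other point is absent. A present point is output exactly when it lies in $Z$. Finally, $\langle Z,U\rangle$ chooses a quadtree and a root pattern with exactly one component. By induction, a symbol for $Q$ derives only sets $S$ for which $S\cup U$ has the stated pattern in $Q$. Both assertions follow.

*Part 2.* Let $E$ be the smaller of $B$ and $V\setminus B$, and consider a heavy pattern. Since $\omega\le4L$, we have $L>t/4$. Since $j\log(8L)\ge\omega>8\log(32N)$, we have $j>8$.

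Clearly $j\le|B\cap\partial Q|$. Also $j\le|(V\setminus B)\cap\partial Q|+4$, because $V\cap\partial Q$ has at most four arcs. In either case $j\le2|E\cap\partial Q|$.

Put $y=8L/j$. Then $t<\omega=8L(\log y)/y\le16L/\sqrt y$, so $\log y\le2\log(16L/t)$. Therefore
$$\omega\le4\,|E\cap\partial Q|\,\log(16L/t).$$
Choose the quadtree uniformly at random. A given parcel lies on the ring of its cell of side $L$ with probability at most $8/L$. The expected total weight of the heavy patterns is thus at most
$$\sum_{L=2^i>t/4}\frac{32D\log(16L/t)}{L}=O(D/t).$$
Fix a quadtree that meets this bound. Each heavy pattern has a code of $O(\omega)$ bits. Each has weight above $t$, so there are none if $D\le t^2/K$. □

**Proof of Lemma 3.** For $i\in T$, let $d_i(v)$ be the least cost of a path from $i$ to $v$, including both ends. Say that $v$ *occupies* the $i$-levels $d_i(v)-c(v)+1,\dots,d_i(v)$. Adjacent parcels $v,w$ satisfy $d_i(v)-c(v)\le d_i(w)$. Hence any path from $i$ to $v$ occupies all the levels $1,\dots,d_i(v)$.

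*The grammar.* For each terminal $i$, choose either a parcel $e_i$ and the ball $Y_i=\{v:d_i(v)\le d_i(e_i)\}$, or $e_i=i$ and $Y_i=\emptyset$. Require $i,e_i\notin Y_j$ whenever $j\ne i$. There are $O(n^3)$ choices. Each defines disjoint zones
$$Z_i=Y_i\setminus\bigcup_{j\neq i}Y_j,\qquad Z_0=V\setminus\bigcup_jY_j.$$
For $v,v'\in Z_i$ with $d_i(v')<d_i(v)$, introduce the rules
$$[i,v]\to\big\langle Z_i\cap\{d_i\le d_i(v)\},\,\{i,v\}\big\rangle,$$
$$[i,v]\to[i,v']\;\big\langle Z_i\cap\{d_i(v')<d_i\le d_i(v)\},\,\{v',v\}\big\rangle.$$
The first rule is included for every $v\in Z_i$. By induction, $[i,v]$ derives only connected subsets of $Z_i\cap\{d_i\le d_i(v)\}$ that contain $i$ and $v$.

For each choice, the start symbol produces $\langle Z_0,\{e_i:i\in T\}\rangle$ together with $[i,e_i]$ for every $i$ with $Y_i\ne\emptyset$. The zones are disjoint, so no parcel is repeated, and the result is a corridor.

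*Bottlenecks.* Let $H$ be affordable. It contains a tree $H'$ formed by paths from the terminals to a common parcel $o$, disjoint apart from $o$. Let $P_i$ be the path from $i$ with $o$ removed, and let $\ell_i=c(P_i)$. Since $c(H')\ge C_{\min}$, we have $c(H\setminus H')\le s$.

If $v\in H'\setminus P_i$, then $H'\setminus P_i$ together with a cheapest path from $i$ to $v$ is a corridor. Its cost is at least $C_{\min}\ge c(H')-s$, so
$$d_i(v)-c(v)\ge\ell_i-s.\tag{A1}$$
Thus the levels $1,\dots,\ell_i-s$ are all occupied by $P_i$, and none is occupied by $H'\setminus P_i$.

Call $v\in H$ an *$i$-bottleneck* if $d_i(v)\le\ell_i-s$ and no other parcel of $H$ occupies level $d_i(v)$. Such a parcel lies in $P_i$. The parcels of $P_i\cup(H\setminus H')$ occupy at most $\ell_i+s$ levels, counted with multiplicity. This is at most $2s$ more than is needed to occupy each of $1,\dots,\ell_i-s$ once. The top level of a non-bottleneck in $P_i$ is either above $\ell_i-s$ or occupied at least twice, so there are at most $4s$ such parcels. Altogether, at most $13s+1$ parcels of $H$ are not bottlenecks.

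*The decomposition.* For an $i$-bottleneck $v$, put $A_i(v)=\{w\in H:d_i(w)\le d_i(v)\}$. Suppose $w\in A_i(v)$ is adjacent to $w'\in H\setminus A_i(v)$. Since $w'$ does not occupy level $d_i(v)$,
$$d_i(v)\le d_i(w')-c(w')\le d_i(w)\le d_i(v),$$
and so $w=v$. Hence $A_i(v)$ is connected, contains $i$, and is attached to the rest of $H$ only through $v$.

Let $e_i$ be the highest $i$-bottleneck. If there is none, take $e_i=i$ and $Y_i=\emptyset$. By (A1), $i,e_i\notin Y_j$ for $j\neq i$. The sets $H\cap Y_i$ are pairwise disjoint. Otherwise a path within $H\cap Y_i$ starting at $i$ would enter $Y_j$, and so would contain $e_j\notin Y_i$.

If $v_1,v_2,\dots$ are the $i$-bottlenecks in increasing order, take as blocks the sets $A_i(v_1)$ and $\{v_{l-1}\}\cup(A_i(v_l)\setminus A_i(v_{l-1}))$ for $l\geq2$. Take also the central block $(H\cap Z_0)\cup\{e_i:i\in T\}$. These blocks are connected and match the rules of the grammar. Each contains at most three bottlenecks, and every other parcel lies in exactly one block. They are the required sets $B_j$. □

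## Appendix B. Proof details for the lower bound

**Proof of Lemma 4.** Put
$$h=\Big\lfloor\frac{\sqrt{s/51}}{\lambda+2}\Big\rfloor,\qquad L=h(\lambda+2),\qquad r=\lfloor h^2/600\rfloor.$$
For large $K_1$ we have $r\ge s/(K_1\lambda^2)\ge1$. Since $s\le5n$, we have $2L\le N$. Choose a $2L\times2L$ square $\Omega'\subseteq V$ that contains a terminal, if there is one. One of its four quadrants, $\Omega$, contains no terminal. Divide $\Omega$ into $h^2$ cells, each consisting of a $\lambda\times\lambda$ box and a frame of width one.

*Free parcels.* We declare parcels free in three steps.

1. Process the costs $j=1,\dots,10$ in turn. If at least nine unused boxes contain a parcel of cost $j$, set nine of them aside, free one such parcel in each, and put $j$ into a set $J$. Otherwise set aside all unused boxes containing cost $j$. At most 90 boxes are set aside, and all costs in the remaining boxes lie in $J$.
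2. Take $500r$ remaining boxes and consider the parcels whose two coordinates within the box are odd. Some cost $c_0$ occurs on at least $12r\lambda^2$ of them. Free those parcels.
3. Take $r$ further boxes, called *active*, and free all their parcels.

Call the parcels freed in the first two steps *padding*. The non-free part of $\Omega$ is connected, and every padding parcel is adjacent to it.

Let $g=\gcd J$, which divides the cost of every free parcel. The parcels of the first step realize every multiple of $g$ modulo $c_0$, at cost at most $9\cdot55=495$. Hence every multiple of $g$ in $[495,12r\lambda^2]$ is the cost of a set of padding parcels.

*Using up the budget.* Start with the union of $\Omega'$ and a cheapest corridor, and delete the free parcels. The result is a corridor, and it leaves at least $s-40L^2\ge11r\lambda^2$ of the budget unspent. Add non-free parcels one at a time, keeping the set connected. Adding all of them would exceed the budget, since the free parcels cost at most $10L^2<s$. We can therefore stop at a corridor $F$ with
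$$R:=C-c(F)\in[11r\lambda^2,\;11r\lambda^2+9].$$
Put $R'=g\lfloor R/g\rfloor$. Since $r\lambda^2\ge529$, we have $10r\lambda^2+495\le R'\le12r\lambda^2$.

Let $u^*$ equal $10n+1$ on $F$, equal $c$ on the free parcels, and vanish elsewhere. Every optimal corridor for $u^*$ contains $F$ and spends at most $R'$ on free parcels. Its trace on the active boxes lies in $\mathcal B_\lambda^{\,r}$. Conversely, each member of $\mathcal B_\lambda^{\,r}$ can be completed by $F$ and padding to an affordable corridor that spends exactly $R'$ on free parcels. The traces of the optimal corridors are thus exactly $\mathcal B_\lambda^{\,r}$.

*Passing to the system.* Let $W$ be the support of $u^*$, and add the equation $u^*\cdot x=\mathrm{OPT}(u^*)$. For any vector $e$ supported on $W$ and small $\eta>0$, the vector $u^*+\eta e$ is non-negative. Applying Definition 2 to it gives $e\cdot x\le\max e(H)$, where $H$ ranges over the $u^*$-optimal corridors. So $x|_W$ lies in the convex hull of their traces on $W$.

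For such an $H$, take $e=1$ on $H\cap W$ and $e=-1$ on $W\setminus H$. Then $H\cap W$ is the unique optimal trace for $u^*+\eta e$, and it remains so under small perturbations on $W$. By Definition 2, a solution that maximizes $(u^*+\eta e)\cdot x$ must therefore agree with $H$ on $W$. It also satisfies the added equation. Projecting onto the active boxes proves the lemma. □

**Proof of Lemma 5.** *A planar network.* Use a $t\times m$ array of square tiles. Tile $(i,j)$ has Boolean variables $w,e,n',s'$ on its west, east, north and south sides. It enforces $e=w$ and $s'=n'\oplus G_{ij}w$ by clauses of at most three literals.

Remove the crossings inside a tile with Lichtenstein's crossover [17]. This is a planar 3-CNF formula with four boundary variables, satisfiable exactly when opposite boundary variables agree. Join facing variables of neighboring tiles by equality edges. Replace each variable by a path of equal copies, so that all degrees are at most three.

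There are only two tile types, so the network can be drawn along the lines of an $O(m)\times O(m)$ mesh. When the top inputs are zero, the bottom outputs of its satisfying assignments are exactly the vectors $yG$.

*From the network to parcels.* Scale the mesh so that its sides have length 20, and place it in a box of odd side $\lambda=O(m)$ with an empty border of mesh squares. Let $\Gamma$ be the set of parcels on the drawing.

The *switches* are the variable nodes and some further parcels on each edge. Starting from a variable end, put switches at distances 5 and 10. Put a third at distance 15 if the edge is an equality or a negative literal. The components of $\Gamma$ minus the switches are *islands*. An island either contains a clause node or is a *wire* between two switches.

Parcels at $\ell_\infty$-distance at least two from $\Gamma$ are *land*. A parcel outside $\Gamma$ that shares a side with a switch is a *bridge*. Each bridge is adjacent to land and to no parcel of $\Gamma$ other than its switch. Each switch has a bridge, since its degree is at most three.

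Fix land, bridges and islands to 1. Fix all other non-switch parcels, and the top inputs, to 0. In all $r$ boxes together, this makes one valid inequality tight. Each island must now be adjacent to a selected switch. In particular, $x_p+x_{p'}\ge1$ is valid for every wire with end switches $p,p'$. Make the sum of these inequalities tight. Values then alternate along each edge, so equality edges impose equality and the last switch before a clause carries its literal. Every remaining set thus encodes a satisfying assignment.

Conversely, take a satisfying assignment with zero top inputs and select the corresponding switches. The land inside each face of the drawing is connected. On each edge, one of the switches at distances 5 and 10 is selected, and its two bridges join the land on the two sides, much as in [14]. The dual graph is connected, so all land is joined to the border of the box. The bridges, selected switches and islands are attached to it. The set therefore lies in $\mathcal B_\lambda$.

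Mapping each output switch $x_p$ to $1-2x_p$ now represents $X_G^{\,r}$. □

The direct sum theorem uses the following geometric fact. Its proof combines residue classes (cf. [9]), integer centerpoints [4], Macbeath regions (cf. [3]) and an averaging identity (cf. [21]).

**Lemma B1.** *Let $Y$ be a non-empty finite set, let $z:Y\to\mathbb Z^k$, and let $q\ge2$ be an integer. There are $w\in\mathbb Z^k$ and $Y'\subseteq Y$ with $|Y'|\ge(16q^2)^{-k}|Y|$ such that*
$$w\in(1-1/q)\,z(y)+(1/q)\operatorname{conv}z(Y)\qquad\text{for all }y\in Y'.$$

**Proof.** Assume $k\ge1$. Choose $Y_1\subseteq Y$ with $|Y_1|\ge q^{-k}|Y|$ whose image lies in one coset of $q\mathbb Z^k$.

Doignon's theorem [11] states that finitely many convex sets in $\mathbb R^k$ share a lattice point if every $2^k$ of them do. Apply it, within this coset, to the sets $\operatorname{conv}z(Y'')$ with $Y''\subseteq Y_1$ and $|Y''|>(1-2^{-k})|Y_1|$. Any $2^k$ such sets $Y''$ share an element, so some point $p$ of the coset lies in all the hulls.

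Let $F$ be the face of $\operatorname{conv}z(Y_1)$ that contains $p$ in its relative interior. Let $j=\dim F$ and $D=(F-p)\cap(p-F)$.

Suppose first that $j\ge1$, and take volumes in the affine hull of $F$. Put $\varphi(v)=\operatorname{vol}(F\cap(2v-F))$. By the Brunn–Minkowski inequality, $\varphi^{1/j}$ is concave on $F$. The set $\{\varphi>\varphi(p)\}$ is thus open and convex, and it misses $p$. Choose a closed halfspace that avoids this set and has $p$ on its boundary, and let $F^+$ be its intersection with $F$. Parametrizing pairs of points by their midpoint gives
$$\operatorname{vol}(F^+)^2=2^j\int_{F^+}\operatorname{vol}\big(F^+\cap(2v-F^+)\big)\,dv\le2^j\operatorname{vol}(F^+)\operatorname{vol}(D).$$
If $j=0$, put $F^+=\{p\}$.

A convex combination of points of $z(Y_1)$ that equals $p$ uses only points of $F$, and must use a point of $F^+$. By the choice of $p$, the set $Y_2=\{y\in Y_1:z(y)\in F^+\}$ therefore has at least $2^{-k}|Y_1|$ elements.

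Put $\eta=1/(q-1)$. Take a maximal set of points $z_1,\dots,z_l\in z(Y_2)$ whose pairwise differences lie outside $\eta D$. If $j=0$, then $l=1$. Otherwise, $D^+=D\cap(F^+-p)$ has half the volume of $D$. The sets $z_i+\frac\eta2D^+$ are disjoint and lie in a translate of $(1+\frac\eta2)F^+$. Hence
$$l\le2\cdot2^j(1+2/\eta)^j\le2(4q)^k.$$
By maximality, for some $i$ the set $Y'=\{y\in Y_2:z(y)\in z_i+\eta D\}$ has at least $|Y_2|/l\ge(16q^2)^{-k}|Y|$ elements.

The point $w=z_i+(p-z_i)/q$ is integral. For $y\in Y'$,
$$w=\Big(1-\frac1q\Big)z(y)+\frac1q\big[p+(q-1)(z_i-z(y))\big],$$
and the bracket lies in $p+D\subseteq F$. □

**Proof of Lemma 6.** Put $\delta=(16q^2)^{-k/r}$ and let $\emptyset\neq X_0\subseteq X$. For each $\xi\in X_0^r$, choose a solution of the system with image $\xi$, and let $z(\xi)$ be its integer part. Lemma B1 gives $w$ and a set $Y'\subseteq X_0^r$ with $|Y'|\ge(\delta|X_0|)^r$.

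For $\xi\in Y'$, form the convex combination of chosen solutions that Lemma B1 provides. Its integer part is $w$, so it is again a solution. Its image is within $2/q$ of $\xi$ in every coordinate.

Some factor of the product contains at least $\delta|X_0|$ different projections of points of $Y'$. Fix $z=w$ in the system and project onto that factor. This gives a polytope inside $\operatorname{conv}X$, with extension complexity at most $M$, that passes within $2/q$ of at least $\delta|X_0|$ points of $X_0$.

Start with $X_0=X$, remove these points, and repeat. After at most $1+\delta^{-1}\ln|X|\le2m/\delta$ rounds, no point remains. Let $P$ be the convex hull of the polytopes obtained, plus $\frac2q[-1,1]^m$. Balas' theorem [2] gives $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$. Hence $\operatorname{xc}(P)\le2m(M+1)/\delta+2m$. □

For the last proof we use Fourier analysis on $\{\pm1\}^m$ with the uniform measure [19]. Write $\chi_S(x)=\prod_{i\in S}x_i$, let $T_\rho\chi_S=\rho^{|S|}\chi_S$ be the noise operator, and let $f^{\le d}$ be the part of $f$ of degree at most $d$. Bonami's inequality states that $\|f\|_4\le3^{d/2}\|f\|_2$ when $f$ has degree at most $d$. By the triangle inequality, it also holds for functions with values in a Euclidean space. Matrix norms below are Frobenius norms.

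**Lemma B2.** *Let $f:\{\pm1\}^m\to\mathbb R_{\ge0}$ and $0<\rho\le1/2$. Put $\theta=2\rho$ and $v(x)=(\theta^{|S|}\chi_S(x))_S$. There is a positive semidefinite matrix $\sigma$ with $\|\sigma\|\le\|f\|_2$ and $T_\rho f(x)=v(x)^{\mathsf T}\sigma\,v(x)$ for all $x$.*

**Proof.** We use induction on $m$, the case $m=0$ being trivial. Let $\sigma_\pm$ be the matrices for $f(\pm1,\cdot)$. Put $A=(\sigma_++\sigma_-)/2$ and $B=(\sigma_+-\sigma_-)/2$, so that $-A\preceq B\preceq A$. Define symmetric matrices $X\succeq0$ and $Y$ by $X\pm Y=(A\pm\rho B)^{1/2}$. Then
$$X^2+Y^2=A,\qquad XY+YX=\rho B.$$
Set
$$\sigma=\begin{pmatrix}X^2&XY/\theta\\ YX/\theta&Y^2/\theta^2\end{pmatrix}\succeq0.$$
Writing $v(x)=(v',\theta x_1v')$, we get $v(x)^{\mathsf T}\sigma v(x)=v'^{\mathsf T}(A+\rho x_1B)v'=T_\rho f(x)$.

It remains to bound the blocks. Since $0\preceq X^2\preceq A$, we have $\|X^2\|\le\|A\|$. In an eigenbasis of $X$, with eigenvalues $\lambda_i\ge0$, we have $\rho B_{ij}=(\lambda_i+\lambda_j)Y_{ij}$. Hence
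$$2\|XY\|^2=\sum_{i,j}(\lambda_i^2+\lambda_j^2)Y_{ij}^2\le\rho^2\|B\|^2.$$
With $\kappa^2=(1+\rho)/(1-\rho)$, we have $A\pm\rho B\preceq\kappa^2(A\mp\rho B)$. The square root is operator monotone, so $\pm Y\preceq\frac{\kappa-1}{\kappa+1}X\preceq\rho X$. In an eigenbasis of $Y$, this gives
$$\|Y^2\|^2=\sum_iY_{ii}^4\le\rho^2\sum_iY_{ii}^2X_{ii}^2\le\rho^2\|XY\|^2.$$
Therefore
$$\|\sigma\|^2\le\|A\|^2+\Big(\frac14+\frac1{32}\Big)\|B\|^2\le\frac{\|\sigma_+\|^2+\|\sigma_-\|^2}{2}\le\|f\|_2^2.\qquad\square$$

**Proof of Lemma 7.** Put $m=\Lambda t$, $d=\lceil t/\sqrt\Lambda\rceil$, $\gamma=2/\sqrt\Lambda$, $\rho=3\gamma$ and $\theta=2\rho$. If $\Lambda$ is a large constant and $t$ is large, then $\rho\le1/2$ and
$$\sum_{j\le4d}\binom mj<2^t,\qquad \frac{e\,\theta^4m}{d}\le2^{-16}.\tag{B1}$$
By the first inequality and a union bound over a random matrix, there is a $G$ in which every $4d$ columns are linearly independent. Polynomials of degree at most $4d$ then have the same mean on $X_G$ as on the whole cube.

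Call $b\in\{\pm1\}^m$ *far* if $b\cdot\xi\le\gamma m$ for all $\xi\in X_G$. By Hoeffding's inequality, the fraction of vectors that are not far is at most $2^te^{-2t}\le3^{-t}$.

If $b$ is far, then $b\cdot x\le2\gamma m$ is valid on $P$. Put $\ell_\xi(b)=2\gamma m-b\cdot\xi$, so that $|\ell_\xi|\le2m$. The factorization theorem ([22]; [6, Theorem 1]) states that the slacks of valid inequalities at points of $P$ form a matrix of non-negative rank at most $\operatorname{xc}(P)+1$. Thus
$$\mathbf 1_{\rm far}(b)\,\ell_\xi(b)=\sum_{i=1}^{I}f_i(b)\,g_i(\xi),\qquad I\le\operatorname{xc}(P)+1,\tag{B2}$$
with $f_i,g_i\ge0$. Normalize so that $\max g_i=1$. Then $f_i\le2m$.

Fix $f=f_i$, take $\sigma$ from Lemma B2, and put $\Phi(x)=\sigma^{1/2}v(x)$. Then $|\Phi|^2=T_\rho f\le2m$. Split $\Phi=\Phi_0+\Phi_1$, where $\Phi_0=\Phi^{\le d}$. By Cauchy–Schwarz and (B1),
$$\|\Phi_1\|_2^2=\sum_{|S|>d}\theta^{2|S|}\sigma_{SS}\le2m\Big(\sum_{j>d}\binom mj\theta^{4j}\Big)^{1/2}\le2m\,2^{-8d}.$$
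Let $h=|\Phi|^2-|\Phi_0|^2=(\Phi+\Phi_0)\cdot\Phi_1$. The inequalities of Hölder and Bonami give
$$\|h\|_{4/3}\le\|\Phi+\Phi_0\|_4\|\Phi_1\|_2\le4m\,3^{d/2}\,2^{-4d}.$$
Put $r_i=h^{\le2d}$. Then $\|r_i\|_2^2=\mathbb E[r_ih]\le3^d\|r_i\|_2\|h\|_{4/3}$, so $\|r_i\|_2\le4m\,2^{-d}$. Moreover,
$$(T_\rho f_i)^{\le2d}=|\Phi_0|^2+r_i\ge r_i.$$
Since $r_i^2$ has degree at most $4d$, the mean of $|r_i|$ on $X_G$ is also at most $4m\,2^{-d}$.

Now apply $T_\rho$ to (B2) as a function of $b$, truncate to degree $2d$, evaluate at $b=\xi$, and average over $\xi\in X_G$. The right side is at least $-4mI\,2^{-d}$.

On the left, $\ell_\xi$ alone contributes $2\gamma m-\rho m=-\gamma m$. The vectors that are not far change each Fourier coefficient by at most $2m\,3^{-t}$, and fewer than $2^t$ coefficients are retained. For large $t$, the left side is therefore at most $-\gamma m/2$.

Hence $\operatorname{xc}(P)+1\ge\gamma2^d/8$, which proves the lemma with $\varepsilon=1/(2\sqrt\Lambda)$. □

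## References

[1] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, Journal of the ACM 45 (1998) 753–782.

[2] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998) 3–44.

[3] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[4] A. Basu, T. Oertel, Centerpoints: a link between optimization and convex geometry, SIAM Journal on Optimization 27 (2017) 866–889.

[5] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, M. Minkoff, Approximation algorithms for orienteering and discounted-reward TSP, SIAM Journal on Computing 37 (2007) 653–670.

[6] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), arXiv:1204.0957.

[7] A. Cevallos, S. Weltge, R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, in: SODA 2018, arXiv:1712.02176.

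[8] J.M. Conrad, C.P. Gomes, W.-J. van Hoeve, A. Sabharwal, J.F. Suter, Wildlife corridors as a connected subgraph problem, Journal of Environmental Economics and Management 63 (2012) 1–18.

[9] D. Dadush, F. Eisenbrand, T. Rothvoss, From approximate to exact integer programming, arXiv:2211.03859.

[10] B. Dilkina, C.P. Gomes, Solving connected subgraph problems in wildlife conservation, in: CPAIOR 2010, Lecture Notes in Computer Science, vol. 6140, pp. 102–116.

[11] J.-P. Doignon, Convexity in cristallographical lattices, Journal of Geometry 3 (1973) 71–85.

[12] F. Dorn, E. Penninkx, H.L. Bodlaender, F.V. Fomin, Efficient exact algorithms on planar graphs: exploiting sphere cut decompositions, Algorithmica 58 (2010) 790–810.

[13] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, 2026, arXiv:2612.35578.

[14] M.R. Garey, D.S. Johnson, The rectilinear Steiner tree problem is NP-complete, SIAM Journal on Applied Mathematics 32 (1977) 826–834.

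[15] R. Hildebrand, R. Weismantel, R. Zenklusen, Extension complexity lower bounds for mixed-integer extended formulations, arXiv:1611.00707.

[16] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, preprint, 2026, arXiv:2612.02300.

[17] D. Lichtenstein, Planar formulae and their uses, SIAM Journal on Computing 11 (1982) 329–343.

[18] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Operations Research 38 (1990) 127–138.

[19] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[20] J. Schade, M. Sinha, S. Weltge, Lower bounds on the complexity of mixed-integer programs for stable set and knapsack, arXiv:2308.16711.

[21] S. Stein, The symmetry function in a convex body, Pacific Journal of Mathematics 6 (1956) 145–148.

[22] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43 (1991) 441–466.
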